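\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rt}{\rho^\natural}

\begin{document}

\title{Exponential Suboptimality of Maximum-Likelihood\\ Quantum State Tomography and Its Repair by Softening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum state tomography (QST) reconstructs a quantum state from measurement records.
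Its standard implementation measures every qubit in a Pauli basis and reports the maximum-likelihood (ML) estimate.
For $q$ qubits and error $\delta$ in the trace norm, the best estimators need $10^q/\delta^2$ such samples, up to a factor of $\sqrt q$.
We prove that the ML estimator needs $\Omega(12^q/(\sqrt q\,\delta^2))$ samples, even for separable states and even for constant $\delta$.
The bound is tight up to logarithmic factors in $2^q/\delta$ for states whose outcome probabilities are at most a constant times uniform, and $\tilde O(13^q/\delta^2)$ samples suffice for all states.
The loss is caused by the positivity constraint and can be removed by adding noise:
if the outcomes are randomly flipped beforehand, then the same convex program, followed by a linear correction, needs only $O(10^q(q+\delta^{-2}))$ samples.
\end{abstract}

\section{Introduction}

Quantum state tomography (QST) is how an experimenter learns which state a device has prepared.
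The usual protocol measures each of the $q$ qubits in one of the three Pauli bases and returns the density matrix that maximizes the likelihood of the data \cite{Hradil1997,Haffner2005}.
Computing this maximum-likelihood (ML) estimate is a large and non-smooth convex problem.
Lin, Hsu, and Li \cite{Lin2020} solved it by Stochastic Q-Soft-Bayes, a stochastic first-order method with an explicit complexity guarantee, and the search for better solvers continues \cite{Tsai2023,Chu2026}.

This effort rests on a statistical premise.
Linear inversion and projected least squares \cite{Guta2020} are much cheaper to compute.
The reasons given in \cite{Lin2020} for preferring ML are its smaller error in experiments and its asymptotic guarantees.
However, classical asymptotic efficiency requires a fixed dimension and a state in the interior of the set of density matrices, whereas the dimension $D=2^q$ is huge and the states of interest lie on the boundary.
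The optimal sample complexity of Pauli basis tomography is now known to be $10^q/\delta^2$, up to a factor of $\sqrt q$, where $\delta$ is the error in the trace norm \cite{Yu2020,Acharya2025b}.
Does the ML estimator attain it?

In this paper, we show that it does not, by an exponential margin.
The ML estimator needs $\Omega(12^q/(\sqrt q\,\delta^2))$ samples (Theorem~\ref{thm_lower}).
With about $11^q$ samples of an explicit separable state, its error is at least a universal constant, while linear inversion on the same data has error $O((10/11)^{q/2})$.
The conclusion covers every sufficiently accurate approximate minimizer, so a better solver does not help.
We also prove an upper bound, which has base $12$ on a class of states containing our example and base $13$ on all states (Theorem~\ref{thm_upper}).
Finally, we give a repair that keeps the optimization problem, and hence all of its solvers, unchanged.
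We flip the recorded outcomes at random, maximize the likelihood of the corrupted data, and undo the corruption linearly.
The resulting estimator, Soft-ML, has the optimal base $10$ (Theorem~\ref{thm_soft}).

The mechanism is as follows.
A rank-deficient state has no room to fit the statistical noise in its kernel.
A state with slightly positive eigenvalues there has such room, and overfitting the noise gains nearly $4^q$ in log-likelihood.
We construct a state for which this room can be obtained cheaply only by making a large error in a many-body correlation.
The correlation is measured in an $O(3^{-q})$ fraction of the $N$ samples, so misreporting it costs only about $3^{-q}N$.
The ML estimator makes this trade until $N$ is about $12^q$.

The main technical difficulty is to compare two constrained maxima of the likelihood, near the true state and far from it, when neither maximizer has a formula.
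We avoid a uniform quadratic approximation of the likelihood.
Instead, a single ridge-type fit of the noise yields both a distant state of high likelihood and a dual certificate against all nearby states.

Our lower bound is a worst-case statement about the growth in $q$.
It requires $q$ to be large, we have not optimized the constants, and it does not contradict the good performance of ML on a few qubits.

\subsection{Related work}

Gu\c{t}\u{a} et al.\ \cite{Guta2020} proved that projected least squares needs $O(q12^q/\delta^2)$ samples with Pauli bases.
There the base $12$ came from the analysis, and it was later reduced to $10$ \cite{Yu2020,Acharya2025a}.
Acharya et al.\ \cite{Acharya2025b} showed that $10$ is optimal.
Like them, we control random sums of Pauli matrices by the sharp matrix concentration inequalities of \cite{Bandeira2023,Brailovskaya2024}.

It is well known that positivity biases the ML estimator \cite{Schwemmer2015}, and it has been debated whether the bias matters \cite{Shang2014}.
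Scholten and Blume-Kohout \cite{Scholten2018} and Acharya, Kypraios, and Gu\c{t}\u{a} \cite{Acharya2019} studied the estimator at the boundary through Gaussian approximations and simulations.
The closest result is by Ferrie and Blume-Kohout \cite{Ferrie2018}, who proved that ML is inadmissible for the infidelity, the squared error, and the relative entropy.
Their theorems do not quantify the loss and do not cover the trace norm.
We are not aware of an earlier separation in the exponent of the sample complexity.

In classical statistics, ML and least-squares estimators are known to be suboptimal on some very large models \cite{Birge1993} and on specially designed convex sets \cite{Chatterjee2014}.
The principle that a constrained estimator drifts to where the constraint set is wide enough to fit noise is made precise by Chatterjee \cite{Chatterjee2014}.
In our problem, both the convex set and the measurement are fixed by experimental practice.

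\subsection{Notations}

We write $\norm{\cdot}$, $\norm{\cdot}_1$, and $\norm{\cdot}_{\mathrm F}$ for the operator, trace, and Frobenius norms, and $\norm{\cdot}_\infty$ for the largest absolute value of a function or vector.
We write $A^*$ for the conjugate transpose, $A\ge B$ if $A-B$ is positive semi-definite, and $\cD$ for the set of $D$-by-$D$ density matrices.
The letters $c$ and $C$ denote positive universal constants that may change from line to line; constants with a numerical subscript are fixed.
The notation $\tilde O$ hides factors polynomial in $q$ and $\log(1/\delta)$.
We set $\varphi(t)\coloneqq t-1-\log t\ge0$.

\section{Preliminaries}

\subsection{Pauli Basis Measurements}

Let $\sigma_0=I$ and let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the one-qubit Pauli matrices.
The \emph{weight} $|P|$ of a Pauli matrix $P=\sigma_{j_1}\otimes\dots\otimes\sigma_{j_q}$ is the number of non-zero indices $j_i$.
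We record a measurement as $y\in\cY\coloneqq\{\pm e_1,\pm e_2,\pm e_3\}^q$, where $y_i=\pm e_j\in\mathbb R^3$ means that $\sigma_j$ was measured on the $i$-th qubit with result $\pm1$.
We write $\av{g}$ for the uniform average of a function $g$ on $\cY$.
Define
\[
M_y\coloneqq\bigotimes_{i=1}^q(I+y_i\cdot\sigma),\qquad
S_y\coloneqq\bigotimes_{i=1}^q\frac{I+3\,y_i\cdot\sigma}{2},\qquad
p_X(y)\coloneqq\tr(M_yX).
\]
If a state $\rho$ is measured in a uniformly random basis, then $p_\rho$ is the density of the outcome with respect to the uniform distribution on $\cY$.

Put $y_{i,0}\coloneqq1$, $\chi_P(y)\coloneqq\prod_i y_{i,j_i}$, and $\psi_P\coloneqq3^{|P|/2}\chi_P$.
The functions $\psi_P$ are orthonormal for $\av{\cdot}$.
Moreover, $M_y=\sum_P\chi_P(y)P$ and $S_y=D^{-1}\sum_P3^{|P|}\chi_P(y)P$.
Therefore,
\begin{equation}\label{eq_frame}
\av{p_X}=\tr X,\qquad \av{p_XS}=X,\qquad \av{\tr(XS)\,M}=X .
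\end{equation}
For every $y$, we also have
\begin{equation}\label{eq_count}
\norm{S_y}_1=3^q,\qquad \norm{S_y}_{\mathrm F}^2=5^q,\qquad
\sum_{|P|=j}\psi_P(y)^2=\binom qj3^j .
\end{equation}

\subsection{The Maximum-Likelihood Estimator}

Let $y^{(1)},\dots,y^{(N)}$ be the outcomes of measuring $N$ copies of $\rt\in\cD$.
The bases are either drawn independently and uniformly, or fixed so that each of the $3^q$ bases is used equally often.
All our results hold for both designs.
In both, the outcomes are independent and the average of their distributions has density $p_{\rt}$.

Let $\hat p(y)\coloneqq6^qN^{-1}\#\{n:y^{(n)}=y\}$ be the empirical density.
The ML estimator minimizes, over $\cD$, the function
\begin{equation}\label{eq_f}
f(\rho)\coloneqq-\frac1N\sum_{n=1}^N\log\tr(M_{y^{(n)}}\rho)=-\av{\hat p\log p_\rho}.
\end{equation}
We call $\rho\in\cD$ an \emph{$\varepsilon$-approximate ML estimate} if $f(\rho)\le\min_{\cD}f+\varepsilon$.
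Stochastic Q-Soft-Bayes reaches expected optimization error $\varepsilon$ in $O(\varepsilon^{-2}D\log D)$ iterations \cite{Lin2020}.

\subsection{The Optimal Sample Complexity}

Linear inversion outputs $N^{-1}\sum_nS_{y^{(n)}}$.
By \eqref{eq_frame} and \eqref{eq_count}, it is unbiased and has mean squared Frobenius error at most $5^q/N$.
Its mean squared error in the trace norm is hence at most $10^q/N$.
Projecting onto $\cD$ in the Frobenius norm preserves these bounds.
They are nearly the best possible.

\begin{theorem}[{\cite[Theorem 1.1]{Acharya2025b}}]\label{thm_minimax}
Let $\delta$ be below a universal constant.
Any scheme using single-qubit measurements that estimates every state to error $\delta$ in the trace norm, with probability at least $0.9$, needs $\Omega(10^q/(\sqrt q\,\delta^2))$ samples.
\end{theorem}

\section{Sample Complexity of Maximum-Likelihood Quantum State Tomography}

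\subsection{A Hard State}\label{sec_state}

Let $q\ge3$, $m\coloneqq q-1$, and $d\coloneqq2^m$.
On the first qubit, consider the projections
\[
\Pi_0\coloneqq\frac12\Big(I+\frac{\sigma_1+\sigma_2+\sigma_3}{\sqrt3}\Big),\qquad \Pi_1\coloneqq I-\Pi_0 .
\]
We write $D$-by-$D$ matrices in $d$-by-$d$ blocks with respect to these two projections.
Split the other $m$ qubits into groups of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.
Let $Z_1$ and $Z_2$ be the products of $\sigma_3$ over the two groups.
Define
\[
Z\coloneqq Z_1Z_2=\sigma_3^{\otimes m},\qquad J\coloneqq\frac{Z_1+Z_2}2,\qquad B\coloneqq\Pi_0\otimes Z .
\]
The key property is that $J$ involves only weights near $m/2$, whereas $J^2=(I+Z)/2$ involves the weight $m$.
With $d_\theta\coloneqq d(1+\theta^2/2)$, let
\[
\rho_\theta\coloneqq\frac1{d_\theta}\begin{pmatrix}I&\theta J\\ \theta J&\theta^2J^2\end{pmatrix},\qquad
W\coloneqq\frac1{d_\theta}\begin{pmatrix}Z&0\\0&-\theta^2Z/4\end{pmatrix}.
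\]
The state $\rho_\theta$ consists of $m$ nearly uniform classical bits and one qubit that is slightly rotated according to two parities.
The direction $W$ is almost invisible to the measurement, yet it leads into the interior of $\cD$.
We prove the following in Appendix~\ref{app_state}.

\begin{proposition}\label{prop_state}
Let $\theta,\tau\in(0,1/2]$.
Then $\rho_\theta$ is a separable state, $\rho_\theta\le3I/D$, and
\[
\rho_\theta+\tau W\ge\frac{\tau}{5d}\diag(I,\theta^2I).
\]
Moreover, $|p_W|\le2$, and $p_W$ vanishes outside a $3^{-m}$ fraction of $\cY$.
\end{proposition}

\subsection{Lower and Upper Bounds}

Our main result is proved in Appendix~\ref{app_lower}.

\begin{theorem}\label{thm_lower}
There are universal constants $c>0$ and $q_0$ with the following property.
For every $q\ge q_0$ and $N\ge9.5^q$, there is $\theta\in(0,1/2]$ such that, if $\rt=\rho_\theta$, then with probability at least $0.99$, every $\varepsilon$-approximate ML estimate $\rho$ with $\varepsilon\le c\,4^q/(\sqrt q\,N)$ satisfies
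\[
\norm{\rho-\rt}_1\ge c\min\Bigg\{1,\sqrt{\frac{12^q}{\sqrt q\,N}}\Bigg\}.
\]
If $N\ge11^q$, then the same lower bound holds for $\tr(B(\rho-\rt))$.
\end{theorem}

For $N<9.5^q$, every estimator fails by Theorem~\ref{thm_minimax}.
Hence, for large $q$ and all $\delta$ below a universal constant, the ML estimator fails to guarantee error $\delta$ at every sample size $N\le c\,12^q/(\sqrt q\,\delta^2)$.

\begin{remark}
Hedged ML \cite{BlumeKohout2010} minimizes $f(\rho)-(\gamma/N)\log\det\rho$ over $\cD$.
By convexity and the optimality condition, its output $\rho$ satisfies $f(\rho)-f(\rho')\le(\gamma/N)\tr(\rho^{-1}(\rho-\rho'))\le\gamma D/N$ for all $\rho'\in\cD$.
Thus Theorem~\ref{thm_lower} applies to it whenever $\gamma\le cD/\sqrt q$, and in particular for any constant $\gamma$.
\end{remark}

For the upper bound, we compare the trace norm with the Hellinger distance $\Hel(X,X')\coloneqq\av{(\sqrt{p_X}-\sqrt{p_{X'}})^2}^{1/2}$.
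Define
\[
\kappa(\rho)\coloneqq\min\big\{(13/4)^q,\ 3^q\norm{p_\rho}_\infty\big\},
\]
and notice that $\norm{p_\rho}_\infty\le D\norm{\rho}$.
The next two results are proved in Appendices~\ref{app_shadow} and~\ref{app_upper}.

\begin{proposition}\label{prop_shadow}
Let $\rho,\rho'\in\cD$ and let $O$ be Hermitian with $\norm O\le1$.
Then
\[
\av{p_\rho\tr(OS)^2}\le\kappa(\rho),\qquad
\norm{\rho'-\rho}_1\le3\sqrt{\kappa(\rho)}\,\Hel(\rho,\rho').
\]
\end{proposition}

The first inequality improves the bound $4^q$ on the squared shadow norm due to Huang, Kueng, and Preskill \cite{Huang2020}.

\begin{theorem}\label{thm_upper}
For every $\rt\in\cD$, with probability at least $0.99$, every $\varepsilon$-approximate ML estimate $\rho$ satisfies
\[
\norm{\rho-\rt}_1^2\le C\kappa(\rt)\Big(\frac{4^q\log(ND)}N+\varepsilon\Big).
\]
\end{theorem}

On the class of states $\rt\le3I/D$, Theorems~\ref{thm_lower} and~\ref{thm_upper} match up to logarithmic factors.

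\subsection{Soft-ML}

The lower bound arises at the boundary of $\cD$, so we move the unknown state away from the boundary.
This can be done after the experiment, by editing the data.
Let $\Lambda$ be the channel that applies $X\mapsto X/5+(2/5)\tr(X)I$ to every qubit.
Measuring $\Lambda(\rho)$ is equivalent to measuring $\rho$ and flipping each sign independently with probability $2/5$.
Given a \emph{softening rate} $\eta\in(0,1/3]$, Soft-ML proceeds as follows.
\begin{itemize}
\item Process each outcome independently by the following loop.
\begin{enumerate}
\item With probability $1-2\eta$, stop.
\item With probability $\eta$, replace all signs by uniformly random signs and stop.
\item With probability $\eta$, flip each sign with probability $2/5$ and repeat the loop.
\end{enumerate}
\item Compute an $\varepsilon$-approximate ML estimate $\rho$ for the processed data.
\item Output a density matrix $\rho_{\mathrm{soft}}$ closest in the trace norm to
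\[
\frac{\rho-\eta\Lambda(\rho)-\eta I/D}{1-2\eta}.
\]
\end{itemize}
The second step is an instance of \eqref{eq_f}, so Stochastic Q-Soft-Bayes and the other solvers apply without modification.
In Appendix~\ref{app_soft}, we prove the following.

\begin{theorem}\label{thm_soft}
Suppose that $N\ge Cq10^q/\eta^2$.
For every $\rt\in\cD$, with probability at least $0.99$,
\[
\norm{\rho_{\mathrm{soft}}-\rt}_1^2\le C\Big(\frac{10^q}N+\Big(\frac{13}4\Big)^q\varepsilon\Big).
\]
\end{theorem}

\begin{remark}
One may take $\eta$ of order $\sqrt{q10^q/N}$.
For $N$ near $11^q$, corrupting an exponentially small fraction of the data thus reduces the worst-case error from a constant to $O((10/11)^{q/2})$.
\end{remark}

\subsection{Theoretical Comparison with Existing Estimators}

The table lists the worst-case sample complexities for Pauli basis measurements, up to factors polynomial in $q$ and $\log(1/\delta)$.
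\begin{center}
\begin{tabular}{lll}
\toprule
Estimator & Sample complexity & Source\\
\midrule
Best possible & $10^q/\delta^2$ & \cite{Yu2020,Acharya2025b}\\
Linear inversion, projected or not & $10^q/\delta^2$ & \cite{Yu2020,Acharya2025b}\\
ML, states $\rt\le3I/D$ & $12^q/\delta^2$ & Theorems \ref{thm_lower}, \ref{thm_upper}\\
ML, all states & $12^q/\delta^2$ to $13^q/\delta^2$ & Theorems \ref{thm_lower}, \ref{thm_upper}\\
Soft-ML & $10^q/\delta^2$ & Theorem \ref{thm_soft}\\
\bottomrule
\end{tabular}
\end{center}
The gap is larger for a single observable.
By Proposition~\ref{prop_shadow}, linear inversion estimates $\tr(B\rho_\theta)$ without bias and with standard deviation $O(\sqrt{3^q/N})$.
For $N\ge12^q$ and $\theta$ as in Theorem~\ref{thm_lower}, the ML estimator overshoots by $\Omega(D/q^{1/4})$ times this amount.

\section{Discussions}

\subsection{Is ML Suboptimal for Other Measurements?}

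Not always.
The Hellinger bound \eqref{eq_hellinger} behind Theorem~\ref{thm_upper} holds, with the same proof, for any fixed measurement.
Suppose that every Hermitian $O$ with $\norm O\le1$ has a one-sample unbiased estimator whose second moment is at most $\kappa$ under all states.
The Cauchy--Schwarz inequality then gives $\norm{\rho'-\rho}_1\le2\sqrt\kappa\Hel(\rho,\rho')$, so ML needs only $\tilde O(\kappa D^2/\delta^2)$ samples.

For random Clifford bases, $\kappa=O(D)$ \cite{Huang2020}, and ML nearly attains the $\Omega(D^3/\delta^2)$ lower bound for single-copy measurements \cite{Chen2023}.
For random two-outcome Pauli observables, used in the experiments of \cite{Lin2020}, the estimator $\pm D\tr(OP)$ gives $\kappa=D^2$.
At constant $\delta$, this nearly matches the lower bound of \cite{Flammia2012}.
These two designs treat all non-identity Pauli matrices equally, whereas Pauli bases give them exponentially different amounts of information.

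\subsection{What Remains Open?}

We have not determined the worst-case base of the ML estimator over all states; it lies between $12$ and $13$.
Our hard state has rank $D/2$, and we do not know whether ML is suboptimal for pure states, which can be learned from $\tilde O(2^q)$ suitably chosen Pauli measurements at constant error \cite{Grewal2026}.
We also do not know at what number of qubits the effect becomes visible in practice.

\appendix

\section{Concentration Inequalities}

Let $p>0$ be the density of the state that generates the data, and let $a\coloneqq\hat p/p-1$.
For a real or Hermitian-valued function $g$, the quantity $\av{(\hat p-p)g}$ is the sum of the independent centered terms $(g(y^{(n)})-\mathsf E\,g(y^{(n)}))/N$.
Its expected square is at most $\av{pg^2}/N$.

\begin{lemma}\label{lem_scalar}
Suppose that $N\min_yp(y)\ge q6^q$.
For each real function $g$, with probability at least $1-2e^{-10q}$, we have $\av{(\hat p-p)g}^2\le Cq\av{pg^2}/N$.
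\end{lemma}

\begin{proof}
Apply Bernstein's inequality, noting that $\norm g_\infty^2\le6^q\av{pg^2}/\min_yp(y)\le N\av{pg^2}/q$.
\end{proof}

In particular, $a(y)=\av{(\hat p-p)g_y}$ for $g_y\coloneqq6^q\mathbf 1_{\{y\}}/p(y)$, and $\av{pg_y^2}=6^q/p(y)$.

\begin{theorem}\label{thm_matrix}
Let $Y$ be a sum of independent centered Hermitian $d$-by-$d$ random matrices, each of norm at most $R$.
Let $\varsigma^2\coloneqq\norm{\mathsf EY^2}$ and $v^2\coloneqq\sup_{\norm A_{\mathrm F}=1}\mathsf E|\tr(AY)|^2$.
Let $t>0$.
\begin{enumerate}
\item \textup{(\cite{Tropp2012})} $\mathsf P(\norm Y\ge t)\le2d\exp(-t^2/(2\varsigma^2+2Rt/3))$.
\item \textup{(\cite[Section 2.3]{Brailovskaya2024})} With probability at least $1-2de^{-t}$,
\[
\norm Y\le2\varsigma+C\big(\sqrt{v\varsigma}\,(\log d)^{3/4}+v\sqrt t+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).
\]
\end{enumerate}
\end{theorem}

\section{Proof of Proposition \ref{prop_state}}\label{app_state}

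In the computational basis of the last $m$ qubits, $Z$ and $J$ are diagonal, with joint eigenvalues $(z,j)=(-1,0)$ or $(1,\pm1)$.
Hence $\rho_\theta$ is a mixture of product states.
Its trace is $(d+\theta^2d/2)/d_\theta=1$, and its eigenvalues are at most $(1+\theta^2)/d_\theta\le3/D$.

After conjugation by $\diag(I,\theta^{-1}I)$, the matrix $d_\theta(\rho_\theta+\tau W)-(\tau/4)\diag(I,\theta^2I)$ is a direct sum of matrices
\[
\begin{pmatrix}1-5\tau/4&0\\0&0\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1+3\tau/4&\pm1\\ \pm1&1-\tau/2\end{pmatrix}.
\]
The second has determinant $\tau/4-3\tau^2/8\ge0$, so both are positive semi-definite.
The matrix inequality follows because $d_\theta\le5d/4$.

Finally, $p_W=(d/d_\theta)(p_{\Pi_0}-\theta^2p_{\Pi_1}/4)\chi_Z$, where the one-qubit densities $p_{\Pi_0}$ and $p_{\Pi_1}$ take the values $1\pm1/\sqrt3$.
The function $\chi_Z$ vanishes unless $\sigma_3$ is measured on all of the last $m$ qubits. \qed

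\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

Throughout, $q$ is sufficiently large, $N\ge9.5^q$, and all estimates are uniform in $N$.
We write $\nu$ for any positive quantity that vanishes faster than every power of $1/q$.
We write $y=(y_1,y')$.
The letter $P$ now ranges over Pauli matrices on the last $m$ qubits, so $\psi_P$ is a function of $y'$.

Let $p\coloneqq p_{\rho_\theta}$, $a\coloneqq\hat p/p-1$, and $p_0\coloneqq p_{\Pi_0}(y_1)\in\{1\pm1/\sqrt3\}$.
Since $\norm J\le1$, we have $|p-p_0|\le C\theta$.
We assume that $\theta$ is small enough for $1/3\le p\le2$; it will be fixed in Section~\ref{sec_parameters}.
Define
\[
w\coloneqq\Big\lfloor\frac{3m}4\Big\rfloor,\quad
w'\coloneqq\frac{3m}4+m^{2/3},\quad
\mu\coloneqq3^{-w},\quad
\Gamma\coloneqq\frac{4^m}{\sqrt m\,N},\quad
s\coloneqq\sqrt{\Gamma/\mu}.
\]
The number of Pauli matrices of weight $j$ is $n_j\coloneqq\binom mj3^j$, which is $4^m$ times a binomial probability.
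Stirling's formula and Hoeffding's inequality give
\begin{equation}\label{eq_binomial}
\max_jn_j\le\frac{C4^m}{\sqrt m},\qquad n_w\ge\frac{c\,4^m}{\sqrt m},\qquad\sum_{j>w'}n_j\le4^me^{-2m^{1/3}}.
\end{equation}

\subsection{Fitting the Noise}

On $2$-by-$2$ Hermitian matrices, define $F(x)\coloneqq\av{p_x(y_1)M_{y_1}/p_0}$.
This is a fixed self-adjoint and positive definite linear map.
Summing over the six values of $y_1$ gives $F((\Pi_1-\Pi_0)/2)=\Pi_1$.
Hence,
\begin{equation}\label{eq_F}
p_{F^{-1}(\Pi_1)}=1-p_0,\qquad\tr(\Pi_1F^{-1}(\Pi_1))=1/2 .
\end{equation}
For $|P|\le w'$, define
\begin{gather*}
z_P\coloneqq\av{a\psi_PM_{y_1}},\qquad
\zeta_P\coloneqq\av{a\psi_P(1-p_0)},\qquad
\gamma_P\coloneqq\frac{3^{|P|/2}}{1+3^{|P|-w}/2},\\
h_P\coloneqq\gamma_P\zeta_P,\qquad
x_P\coloneqq F^{-1}\big(3^{|P|/2}z_P-3^{|P|-w}h_P\Pi_1\big),\\
\Delta\coloneqq\frac1d\sum_{|P|\le w'}x_P\otimes P,\qquad
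H\coloneqq\sum_{|P|\le w'}h_PP .
\end{gather*}
The matrix $\Delta$ is a weighted least-squares fit of the noise, with a ridge penalty on its lower-right block.
By \eqref{eq_F}, we have $\tr(\Pi_1x_P)=3^{|P|/2}\zeta_P-3^{|P|-w}h_P/2=h_P$.
Thus the lower-right block of $\Delta$ is $H/d$, and
\begin{equation}\label{eq_pairing}
\tr((\Pi_1\otimes H)\Delta)=\sum_Ph_P^2 .
\end{equation}

Let $\bar a$ be the orthogonal projection of $a$, with respect to $\av\cdot$, onto the span of the functions $\psi_{\sigma_j\otimes P}$ with $0\le j\le3$ and $|P|>w'$.
Expanding $M_{y'}=\sum_P\chi_P(y')P$, we obtain
\begin{align*}
\av{(a-\bar a)M}&=\sum_{|P|\le w'}3^{-|P|/2}z_P\otimes P,\\
\av{p_\Delta M/p_0}&=\sum_{|P|\le w'}3^{-|P|}F(x_P)\otimes P .
\end{align*}
By the definition of $x_P$, the residual of the fit is therefore
\begin{equation}\label{eq_residual}
\av{(a-\bar a-p_\Delta/p_0)M}=\mu\,\Pi_1\otimes H .
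\end{equation}

\begin{lemma}\label{lem_event}
There are universal constants $0<c_0\le1\le C_0$, independent of $\theta$, such that with probability $1-o(1)$,
\begin{gather}
\norm a_\infty^2\le Cq6^q/N,\qquad\norm{p_\Delta}_\infty^2\le Cq^2\Gamma,\qquad\norm{\bar a}_\infty^2\le\nu\Gamma,\label{eq_sup}\\
\norm H\le C_0s,\qquad\norm{d\Delta}\le3^{m^{2/3}}s,\label{eq_op}\\
\mu\sum_Ph_P^2\ge c_0\Gamma.\label{eq_gain}
\end{gather}
\end{lemma}

\begin{proof}
Let $k$ be a function of $y_1$ with $|k|\le1$, and let $b=(b_P)$ be a deterministic real vector.
Lemma~\ref{lem_scalar}, applied to $g=(k/p)\sum_Pb_P\psi_P$, shows that with probability at least $1-2e^{-10q}$,
\begin{equation}\label{eq_linear}
\Big(\sum_Pb_P\av{ak\psi_P}\Big)^2\le\frac{Cq\norm b_2^2}N .
\end{equation}
Next, consider $Y\coloneqq\sum_Pb_P\av{ak\psi_P}P$, which equals $\av{(\hat p-p)g}$ for $g=(k/p)\sum_Pb_P\psi_PP$.
The $\psi_P$ are orthonormal, $P^2=I$, $\sum_P|\tr(AP)|^2=d\norm A_{\mathrm F}^2$, and $\sum_P|\psi_P|=(1+\sqrt3)^m\le\sqrt N$.
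Hence the parameters in Theorem~\ref{thm_matrix} satisfy
\[
\varsigma^2\le C\norm b_2^2/N,\qquad v^2\le Cd\norm b_\infty^2/N,\qquad R^2\le C\norm b_\infty^2/N .
\]
The second part of that theorem with $t=q$, together with Young's inequality, gives, with probability at least $1-(2/e)^q$,
\begin{equation}\label{eq_matrix}
\norm Y\le C\big(\norm b_2+q^2\sqrt d\,\norm b_\infty\big)/\sqrt N .
\end{equation}

We have $\gamma_P^2\le4\cdot3^{w-\left||P|-w\right|}$.
By \eqref{eq_binomial}, $\sum_P\gamma_P^2\le C3^w4^m/\sqrt m=CNs^2$.
Also, $q^2\sqrt d\max_P\gamma_P\le\sqrt N s$ for large $q$.
Thus \eqref{eq_matrix} yields $\norm H\le C_0s$.

Expanding $M_{y_1}=\sum_{j=0}^3y_{1,j}\sigma_j$ shows that $d\Delta$ is a sum of five terms, each a fixed $2$-by-$2$ matrix tensored with a matrix of the form $Y$.
Their coefficients satisfy $|b_P|\le2\cdot3^{|P|/2}$ and vanish for $|P|>w'$.
By \eqref{eq_matrix}, $\norm{d\Delta}\le C3^{w'/2}2^m/\sqrt N\le3^{m^{2/3}}s$.
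This proves \eqref{eq_op}.

By the same expansion, for each fixed $y$, the value $p_\Delta(y)$ is a sum of five statistics of the form in \eqref{eq_linear}, with $|b_P|\le C|\psi_P(y')|$.
By \eqref{eq_count}, these have $\norm b_2^2\le C4^m$.
Similarly, $\bar a(y)=\av{ag}$ for a function $g$ with $\av{g^2}=4\sum_{j>w'}n_j$.
Now \eqref{eq_sup} follows from Lemma~\ref{lem_scalar}, \eqref{eq_binomial}, and a union bound over the $6^q$ values of $y$.

For \eqref{eq_gain}, let $\xi_n\in\mathbb R^{n_w}$ be the vector $((1-p_0)\psi_P/p)_{|P|=w}$ evaluated at $y^{(n)}$.
It is centered, even conditionally on the basis, because $(1-p_0)\psi_P$ sums to zero over the signs.
Thus $(\zeta_P)_{|P|=w}=N^{-1}\sum_n\xi_n$.
By \eqref{eq_count}, $\norm{\xi_n}_2^2\ge n_w/12$.
Moreover, $\Sigma\coloneqq\sum_n\mathsf E\,\xi_n\xi_n^*\le NI$, since $(1-p_0)^2/p\le1$.
The cross term $\sum_{n\ne n'}\xi_n^*\xi_{n'}$ has mean zero and variance at most $2\tr\Sigma^2\le2N^2n_w$.
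By Chebyshev's inequality, $\sum_{|P|=w}\zeta_P^2\ge n_w/(24N)$ with probability at least $1-C/n_w$.
Since $\mu\gamma_P^2=4/9$ for $|P|=w$, the bound \eqref{eq_gain} follows from \eqref{eq_binomial}.
\end{proof}

\subsection{Choice of the Parameters}\label{sec_parameters}

For a universal constant $c_1\le1/16$, to be fixed in Lemma~\ref{lem_far}, let
\[
\lambda\coloneqq C_0s,\qquad
\tau\coloneqq c_1\min\Bigg\{1,\sqrt{\frac{12^q}{\sqrt q\,N}}\Bigg\},\qquad
\theta^2\coloneqq\frac{20\lambda}\tau .
\]
These numbers are deterministic.
With $\beta\coloneqq4\cdot3^{3/4}=9.118\ldots$, they satisfy
\begin{equation}\label{eq_parameters}
\theta^4\le\frac{C\beta^m}{c_1^2\min\{N,12^q\}},\qquad
\mu\lambda\theta^2=\frac{20C_0^2\,\Gamma}\tau,\qquad
3^{-m}\tau^2\le12c_1^2\,\Gamma .
\end{equation}
In particular, $\theta$ is exponentially small in $q$, as $\beta<9.5$.
From now on, we work on the event of Lemma~\ref{lem_event}.

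To dispense with the trace constraint, define $L(X)\coloneqq\av{p_X-\hat p\log p_X}$ for Hermitian $X$ with $p_X\ge0$.
Then $L=f+1$ on $\cD$.
For non-zero $X\ge0$, we have $L(X/\tr X)=L(X)-\varphi(\tr X)$, so $\min_\cD L\le L(X)$.
We compare all states with the matrix
\[
X_0\coloneqq\rho_\theta+\Delta .
\]
It need not be positive semi-definite, but $p_{X_0}\ge1/4$ by \eqref{eq_sup}.

\subsection{A Distant State Has High Likelihood}

\begin{lemma}\label{lem_far}
If $c_1$ is small enough, then $\min_\cD L\le L(X_0)+c_0\Gamma/4$.
\end{lemma}

\begin{proof}
By \eqref{eq_op}, the conjugate of $d\Delta$ by $\diag(I,\theta^{-1}I)$ has norm at most
\[
\frac{\norm H}{\theta^2}+\frac{2\norm{d\Delta}}\theta
\le\frac\tau{20}+\frac{3^{m^{2/3}}\theta\tau}{10C_0}\le\frac\tau{10}.
\]
Proposition~\ref{prop_state} then shows that $X_0+\tau W$ is positive definite.
Hence $\min_\cD L\le L(X_0+\tau W)$.

We have $|\tau p_W/p_{X_0}|\le1/2$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.
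Therefore,
\[
L(X_0+\tau W)-L(X_0)\le\tau\av{p_W(1-\hat p/p_{X_0})}+\tau^2\av{\hat p\,p_W^2/p_{X_0}^2}.
\]
By \eqref{eq_sup}, $|1-\hat p/p_{X_0}|\le C\sqrt{q6^q/N}\le\tau$ for large $q$.
By Proposition~\ref{prop_state}, the right-hand side above is at most $C3^{-m}\tau^2$, with $C$ independent of $c_1$.
The lemma follows from \eqref{eq_parameters}.
\end{proof}

\subsection{A Dual Certificate}

Call a Hermitian matrix $O$, which may depend on the data, \emph{negligible} if the function $e(y)\coloneqq\tr(OS_y)$ satisfies $\norm e_\infty\le\nu$ and $\av{e^2}\le\nu\Gamma$.

\begin{lemma}\label{lem_dual}
Let $O$ be negligible and let $K\coloneqq\mu\,\Pi_1\otimes H+O$.
Every $\rho\in\cD$ with $\tr(K(\rho-\rho_\theta))\le c_0\Gamma/4$ satisfies $f(\rho)-\min_\cD f\ge c_0\Gamma/4$.
\end{lemma}

\begin{proof}
By \eqref{eq_sup}, $\hat p>0$.
We may thus assume that $p_\rho>0$, as otherwise $f(\rho)=\infty$.
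Let
\[
r\coloneqq1+a-\bar a-p_\Delta/p_0+e .
\]
Then $\norm{r-1}_\infty\le\nu$.
By \eqref{eq_frame} and \eqref{eq_residual}, $\av{(r-1)M}=K$.
The definition of $\varphi$ gives, for all $X$ with $p_X>0$,
\[
L(X)=-\tr(KX)+\av{\hat p\,\varphi(rp_X/\hat p)}+\av{\hat p-\hat p\log(\hat p/r)} .
\]
The last term does not depend on $X$, and the middle term is non-negative.
With $t\coloneqq rp_{X_0}/\hat p$, it follows that
\begin{equation}\label{eq_duality}
L(\rho)-L(X_0)\ge\tr(K\Delta)-\tr(K(\rho-\rho_\theta))-\av{\hat p\,\varphi(t)} .
\end{equation}
By \eqref{eq_pairing}, \eqref{eq_sup}, \eqref{eq_gain}, and the Cauchy--Schwarz inequality,
\[
\tr(K\Delta)=\mu\sum_Ph_P^2+\av{e\,p_\Delta}\ge(c_0-\nu)\Gamma .
\]
Since $t=r(1+p_\Delta/p)/(1+a)$, we have
\[
(1+a)(t-1)=e-\bar a+p_\Delta\Big(\frac1p-\frac1{p_0}+\frac{r-1}p\Big).
\]
The factor in parentheses is at most $C\theta+\nu$ in absolute value.
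By \eqref{eq_sup}, $\norm{t-1}_\infty\le\nu$ and $\av{(t-1)^2}\le\nu\Gamma$.
As $\varphi(t)\le(t-1)^2$ for $|t-1|\le1/2$, we get $\av{\hat p\,\varphi(t)}\le\nu\Gamma$.
Now \eqref{eq_duality} gives $L(\rho)-L(X_0)\ge c_0\Gamma/2$, and Lemma~\ref{lem_far} finishes the proof.
\end{proof}

\subsection{Nearby States Have Low Likelihood}

It remains to choose $O$ so that all states near $\rho_\theta$ satisfy the condition of Lemma~\ref{lem_dual}.
This is where the positivity of $\rho$ is used.
Define
\[
U\coloneqq\begin{pmatrix}I\\0\end{pmatrix},\qquad
V\coloneqq\begin{pmatrix}-\theta J\\I\end{pmatrix},\qquad
G\coloneqq\begin{pmatrix}\theta^2I/2&-\theta J\\-\theta J&I\end{pmatrix}.
\]
Direct computation, using $J^2=(I+Z)/2$, gives
\begin{equation}\label{eq_kernel}
V^*\rho_\theta=0,\qquad VV^*=G+\frac{\theta^2}2B,\qquad
\Pi_1\otimes H=(V+\theta UJ)H(V+\theta UJ)^* .
\end{equation}
The matrix $G$ is a combination, with bounded coefficients, of at most twelve $q$-qubit Pauli matrices of weight at most $m/2+2$.
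Thus both $\norm{\tr(GS)}_\infty$ and $\av{\tr(GS)^2}$ are at most $C3^{m/2}$.
Since $(\mu\lambda)^2=C_0^2\,3^{-w}\Gamma$, the function $e=\mu\lambda\tr(GS)$ satisfies
\[
\av{e^2}\le C3^{-m/4}\Gamma,\qquad
\norm e_\infty^2\le C3^{m/4}\Gamma\le C(4\cdot3^{1/4}/9.5)^m .
\]
Hence $\mu\lambda G$ is negligible.
We distinguish two cases.

\paragraph{Case 1: $N\ge11^q$.}
Let $O'\coloneqq\mu(VHV^*-\Pi_1\otimes H)$.
Its non-zero blocks are $\mu\theta^2JHJ$, $-\mu\theta JH$, and $-\mu\theta HJ$.
Hence $\tr(O'S_y)=\mu\theta\tr(H\Xi_y)$ for a deterministic Hermitian matrix $\Xi_y$ with $\norm{\Xi_y}_{\mathrm F}^2\le C\norm{S_{y'}}_{\mathrm F}^2=C5^m$.
Apply \eqref{eq_linear} with $b_P=\gamma_P\tr(P\Xi_y)$, for which $\norm b_2^2\le C3^w10^m$.
By a union bound over $y$ and \eqref{eq_parameters}, with probability $1-o(1)$,
\[
\norm{\tr(O'S)}_\infty^2\le\frac{Cq\,\theta^2\,3^{-w}10^m}N
\le Cq^2\theta^2\Big(\frac{10}\beta\Big)^m\Gamma
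\le Cq^2\Big(\frac{100}{11\beta}\Big)^{m/2}\Gamma .
\]
Since $11\beta=100.29\ldots>100$, the matrix $O'$ is negligible.

Take $O\coloneqq O'-\mu\lambda G$.
By \eqref{eq_kernel},
\[
K=-\mu V(\lambda I-H)V^*+\frac{\mu\lambda\theta^2}2B .
\]
The first term is negative semi-definite by \eqref{eq_op}, and it annihilates $\rho_\theta$.
Therefore, for every $\rho\in\cD$,
\[
\tr(K(\rho-\rho_\theta))\le\frac{10C_0^2\,\Gamma}\tau\tr(B(\rho-\rho_\theta)).
\]
By Lemma~\ref{lem_dual}, every $\rho\in\cD$ with $f(\rho)-\min_\cD f<c_0\Gamma/4$ satisfies
\[
\norm{\rho-\rho_\theta}_1\ge\tr(B(\rho-\rho_\theta))>\frac{c_0\tau}{40C_0^2}.
\]

\paragraph{Case 2: $N<11^q$.}
Here $\tau=c_1$.
Let $\alpha\coloneqq c_0c_1/(160C_0^2)$, and take the negligible matrix $O\coloneqq-(1+1/\alpha)\mu\lambda G$.
Expand the last identity in \eqref{eq_kernel} and bound the cross terms by the inequality $AV^*+VA^*\le(\alpha/\lambda)AA^*+(\lambda/\alpha)VV^*$, with $A=\theta UJH$.
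Since $\norm H\le\lambda$, this gives
\[
\Pi_1\otimes H\le(1+1/\alpha)\lambda VV^*+\theta^2UJHJU^*+\alpha\lambda\theta^2I .
\]
By \eqref{eq_kernel}, $\tr(VV^*\rho_\theta)=0$ and $\tr((\Pi_1\otimes H)\rho_\theta)=\theta^2\tr(UJHJU^*\rho_\theta)$.
Therefore, for every $\rho\in\cD$,
\begin{align*}
\tr(K(\rho-\rho_\theta))
&\le\mu\lambda\theta^2\Big(\frac{1+1/\alpha}2\tr(B(\rho-\rho_\theta))+\norm{\rho-\rho_\theta}_1+\alpha\Big)\\
&\le\frac{20C_0^2\,\Gamma}{c_1}\Big(\frac2\alpha\norm{\rho-\rho_\theta}_1+\alpha\Big).
\end{align*}
This is at most $c_0\Gamma/4$ if $\norm{\rho-\rho_\theta}_1\le\alpha^2/2$.
By Lemma~\ref{lem_dual}, every $\rho\in\cD$ with $f(\rho)-\min_\cD f<c_0\Gamma/4$ satisfies $\norm{\rho-\rho_\theta}_1>\alpha^2/2$.

\medskip
Since $\Gamma\ge4^{q-1}/(\sqrt q\,N)$, the two cases prove Theorem~\ref{thm_lower}. \qed

\section{Proof of Proposition \ref{prop_shadow}}\label{app_shadow}

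Let $e(y)\coloneqq\tr(OS_y)$.
By orthogonality,
\[
\av{e^2}=D^{-2}\sum_P3^{|P|}\tr(OP)^2\le3^q\tr(O^2)/D\le3^q ,
\]
so $\av{p_\rho e^2}\le3^q\norm{p_\rho}_\infty$.

For the bound $(13/4)^q$, we may assume by linearity that $\rho=vv^*$.
Write the elements of $\mathbb C^{2\times2}\otimes\mathbb C^2$ as $\xi=\sum_{j=0}^3\sigma_j\otimes v_j$, and put $u\coloneqq\sum_{j=1}^3\sigma_jv_j$.
Consider three positive semi-definite Hermitian forms, where the average is over one qubit:
\begin{align*}
Q_0(\xi)&\coloneqq\Big\langle\Big\lVert M_y^{1/2}\sum_{j=0}^3\tr(\sigma_jS_y)v_j\Big\rVert_2^2\Big\rangle
=\norm{v_0}_2^2+3\sum_{j=1}^3\norm{v_j}_2^2+2\operatorname{Re}v_0^*u,\\
Q_1(\xi)&\coloneqq\Big\lVert\sum_{j=0}^3\sigma_jv_j\Big\rVert_2^2=\norm{v_0+u}_2^2,\qquad
Q_2(\xi)\coloneqq\sum_{j=0}^3\norm{v_j}_2^2 .
\end{align*}
We have $Q_1/4+3Q_2-Q_0=\norm{3v_0-u}_2^2/4\ge0$.
Tensor powers preserve the order of positive semi-definite forms, so
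\[
\av{p_\rho e^2}=Q_0^{\otimes q}(O\otimes v)
\le\sum_{T\subseteq\{1,\dots,q\}}4^{-|T|}3^{q-|T|}\big(Q_1^{\otimes T}\otimes Q_2^{\otimes T^c}\big)(O\otimes v).
\]
Fix $T$ and write $O=\sum_PO_P\otimes P$, where $P$ ranges over the Pauli matrices on $T^c$.
The corresponding form equals $\sum_P\norm{(O_P\otimes I)v}_2^2$.
This is at most $1$, because $\sum_PO_P^*O_P$ is the normalized partial trace of $O^*O\le I$.
Summing over $T$ gives $(1/4+3)^q$, which proves the first inequality.

Now choose $O$ with $\tr(O(\rho'-\rho))=\norm{\rho'-\rho}_1$.
Let $g\coloneqq\sqrt{p_{\rho'}}-\sqrt{p_\rho}$ and $x\coloneqq\sqrt{\kappa(\rho)}\Hel(\rho,\rho')$.
By \eqref{eq_count}, $\norm e_\infty\le3^q\le\kappa(\rho)$.
Hence,
\[
\norm{\rho'-\rho}_1=\av{e(p_{\rho'}-p_\rho)}=\av{e(2\sqrt{p_\rho}\,g+g^2)}\le2x+x^2 .
\]
This is at most $3x$ if $x\le1$.
If $x>1$, then $\norm{\rho'-\rho}_1\le2\le3x$. \qed

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

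We use the standard bracketing argument \cite{Wong1995}.
Let $p\coloneqq p_{\rt}$.
The set $\cD$ contains a $1/(ND)$-net in the operator norm with at most $(3ND)^{D^2}$ points.
Add $I/(ND)$ to each point and call the resulting set $\mathcal N$.
Every $\rho\in\cD$ satisfies $\rho\le X$ for some $X\in\mathcal N$, and then $\Hel(\rho,X)^2\le\av{p_X-p_\rho}=1/N$.

For $X\in\mathcal N$, let $R_X\coloneqq\prod_n(p_X(y^{(n)})/p(y^{(n)}))^{1/2}$.
By independence and the inequality of arithmetic and geometric means,
\[
\mathsf ER_X\le\av{\sqrt{p\,p_X}}^N=\Big(1+\frac1{2N}-\frac{\Hel(\rt,X)^2}2\Big)^N\le e^{(1-N\Hel(\rt,X)^2)/2}.
\]
By Markov's inequality, with probability at least $0.99$, no $R_X$ exceeds $100|\mathcal N|$ times this bound.
If $\rho$ is an $\varepsilon$-approximate ML estimate and $\rho\le X$, then $R_X\ge e^{-N\varepsilon/2}$.
Hence $\Hel(\rt,X)^2\le\varepsilon+(1+2\log(100|\mathcal N|))/N$.
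The triangle inequality gives
\begin{equation}\label{eq_hellinger}
\Hel(\rt,\rho)^2\le2\varepsilon+\frac{CD^2\log(ND)}N .
\end{equation}
The theorem follows from Proposition~\ref{prop_shadow}. \qed

\section{Proof of Theorem \ref{thm_soft}}\label{app_soft}

The loop in Soft-ML does not change the bases.
Summing over the number of repetitions shows that the processed outcomes are distributed as measurements of the state
\[
\tilde\rho\coloneqq\sum_{j\ge0}\eta^j\Lambda^j\big((1-2\eta)\rt+\eta I/D\big)
=(1-2\eta)\rt+\eta\Lambda(\tilde\rho)+\eta I/D .
\]
In particular,
\begin{equation}\label{eq_soft}
\tilde\rho\ge\eta I/D,\qquad\tilde\rho\ge\eta\Lambda(\tilde\rho).
\end{equation}
The affine correction in the last step maps $\tilde\rho$ to $\rt$ and is $4$-Lipschitz in the trace norm.
The projection at most doubles the error.
It thus suffices to bound $\norm{\rho-\tilde\rho}_1$.
Let $p\coloneqq p_{\tilde\rho}\ge\eta$, and let $\hat p$, $a$, and $f$ refer to the processed data.
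We show that a linearization of the ML estimator is accurate and feasible, and then that $\rho$ is close to it.

\paragraph{The linearized estimator.}
Define the invertible self-adjoint map $\mathcal F(X)\coloneqq\av{p_XM/p}$, and let
\[
T_y\coloneqq\frac{\mathcal F^{-1}(M_y)}{p(y)},\qquad\bar\rho\coloneqq\av{\hat p\,T}=\frac1N\sum_{n=1}^NT_{y^{(n)}} .
\]
Since $\mathcal F(\tilde\rho)=I$, we have $\tr T_y=1$ and $\mathsf E\bar\rho=\tilde\rho$.
Since $\mathcal F(\bar\rho)=\av{\hat pM/p}$, we have
\begin{equation}\label{eq_normal}
\av{(\hat p-p_{\bar\rho})\,p_X/p}=0\quad\text{for all Hermitian }X .
\end{equation}
Equip real functions on $\cY$ with the inner product $\av{pgg'}$, and let $\mathcal V$ be the $D^2$-dimensional space of functions $p_X/p$.
For Hermitian $O$, the function $\tr(OT)$ lies in $\mathcal V$.
Both $\tr(OT)$ and $\tr(OS)$ have inner product $\tr(OX)$ with $p_X/p$, so the former is the orthogonal projection of the latter onto $\mathcal V$.
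Hence $\av{p|\tr(OT)|^2}\le\av{p|\tr(OS)|^2}$, and this extends to non-Hermitian $O$ by taking real and imaginary parts.
Summing over $O=vu_j^*$, for a fixed vector $v$ and an orthonormal basis $(u_j)$, we obtain
\begin{equation}\label{eq_variance}
\av{pT^2}\le\av{pS^2}=5^q\Lambda(\tilde\rho).
\end{equation}
The equality follows from \eqref{eq_frame} and the one-qubit identity $S_y^2=S_y+2I=5\Lambda(S_y)$.
Taking traces gives
\begin{equation}\label{eq_linear_error}
\mathsf E\norm{\bar\rho-\tilde\rho}_1^2\le D\,\mathsf E\norm{\bar\rho-\tilde\rho}_{\mathrm F}^2\le10^q/N .
\end{equation}

\paragraph{Feasibility.}
Let $A_y\coloneqq\tilde\rho^{-1/2}T_y\tilde\rho^{-1/2}$.
By \eqref{eq_soft} and \eqref{eq_variance},
\[
\av{pA^2}\le\frac D\eta\,\tilde\rho^{-1/2}\av{pT^2}\tilde\rho^{-1/2}\le\frac{10^q}{\eta^2}I .
\]
Every outcome has weight at least $\eta6^{-q}$ in this average, so $\norm{A_y}\le(60^q/\eta^3)^{1/2}\le10^q/\eta^2$.
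By the first part of Theorem~\ref{thm_matrix}, with probability at least $1-2D\exp(-cN\eta^2/10^q)\ge0.998$,
\begin{equation}\label{eq_feasible}
\tilde\rho/2\le\bar\rho\le3\tilde\rho/2 .
\end{equation}
In particular, $\bar\rho\in\cD$.

\paragraph{Comparison with the ML estimate.}
Let $b\coloneqq p_{\bar\rho}/p-1$.
By \eqref{eq_normal}, $b$ is the orthogonal projection of $a$ onto $\mathcal V$, so $\mathsf E\av{pb^2}\le4^q/N$.
Apply Lemma~\ref{lem_scalar} to the functions $g_y$ and to their projections onto $\mathcal V$.
With probability at least $0.998$,
\[
\max\{\norm a_\infty^2,\norm b_\infty^2\}\le\frac{Cq6^q}{\eta N}\le\frac1{16}.
\]
Let $\omega\coloneqq(b-a)b$.
Together with \eqref{eq_linear_error} and Markov's inequality, the above shows that with probability at least $0.99$, the bound \eqref{eq_feasible} holds and
\[
\norm{\bar\rho-\tilde\rho}_1^2\le\frac{C10^q}N,\qquad\norm\omega_\infty\le\frac18,\qquad\av{p\omega^2}\le\frac{Cq24^q}{\eta N^2},\qquad\hat p\ge\frac p2 .
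\]

On this event, let $u\coloneqq p_\rho/p_{\bar\rho}-1$.
We have $u>-1$ because $f(\rho)$ is finite.
Using $\av{p_{\bar\rho}u}=0$, and then \eqref{eq_normal} with $X=\rho-\bar\rho$, we write
\[
\av{\hat pu}=\av{(\hat p-p_{\bar\rho})u}=\av{(\hat p-p_{\bar\rho})(1-p_{\bar\rho}/p)u}=\av{p\omega u}.
\]
For $|t|\le1/2$, we have $\sup_{x>-1}(tx-\varphi(1+x))=-t-\log(1-t)\le t^2$.
Taking $t=4\omega$ gives $\omega u\le\varphi(1+u)/4+4\omega^2$.
Since $\bar\rho\in\cD$,
\[
\varepsilon\ge f(\rho)-f(\bar\rho)=\av{\hat p\,\varphi(1+u)}-\av{\hat pu}\ge\frac14\av{p\,\varphi(1+u)}-4\av{p\omega^2}.
\]
As $p\ge2p_{\bar\rho}/3$ and $\varphi(t)\ge(\sqrt t-1)^2$, this yields $\Hel(\bar\rho,\rho)^2\le6\varepsilon+24\av{p\omega^2}$.
By Proposition~\ref{prop_shadow} and the assumption on $N$,
\[
\norm{\rho-\bar\rho}_1^2\le C\Big(\frac{13}4\Big)^q\varepsilon+\frac{Cq\,78^q}{\eta N^2}
\le C\Big(\frac{13}4\Big)^q\varepsilon+\frac{C\,7.8^q}N .
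\]
The theorem follows from the triangle inequality. \qed

\end{document}
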